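# Polyhedra Determined by Crossing Submodular Functions on Root Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige proved that a nonempty polyhedron B(f) determined by a submodular function f on a crossing family is a base polyhedron. We extend this theorem from the root system of type A to every finite root system. Crossing pairs of sets are replaced by crossing sets of weights, and we find the largest size κ of a crossing set for each irreducible root system of rank d ≥ 3. It is 2 for A_d, B_3 and H_3; 3 for B_d (d ≥ 4), F_4 and H_4; d − 1 for D_d; and 4, 5, 7 for E_6, E_7, E_8. For these root systems we also give a necessary and sufficient condition for an arbitrary feasible linear system to define a Coxeter base polyhedron. The condition concerns only the faces cut out by at most κ inequalities, and κ cannot be lowered.

## 1. Introduction

Let 𝓕 be a crossing family of subsets of a finite set E, with E ∈ 𝓕, and let f satisfy the submodular inequality on the crossing pairs of 𝓕. Fujishige [5, Theorem 4.3] showed that

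$$B(f)=\{x\in\mathbb R^E \mid x(X)\le f(X)\ (X\in\mathcal F),\ x(E)=f(E)\},\tag{1.1}$$

if nonempty, is the base polyhedron of a submodular function f\* on a distributive lattice. He also showed that f\* is integer-valued when f is.

Base polyhedra belong to the root system of type A. Every finite root system Φ has a corresponding class of polyhedra [1], which we call Φ-polyhedra. In type B they are the bisubmodular polyhedra. Our purpose is to prove Fujishige's theorem for all these classes, and then to replace its hypothesis by a necessary and sufficient one. For irreducible Φ of rank d ≥ 3, define κ = κ(Φ) by the following table, in which C_d is identified with B_d.

| Φ | A_d, B_3, H_3 | B_d (d ≥ 4), F_4, H_4 | D_d | E_6 | E_7 | E_8 |
|---|---|---|---|---|---|---|
| κ | 2 | 3 | d − 1 | 4 | 5 | 7 |

We prove three results.

1. A function on a family of weights that satisfies the closure and submodularity condition on crossing sets determines a Φ-polyhedron, provided that its polyhedron is nonempty (Theorem 4.2). No crossing set can be exempted (Theorem 4.3).
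2. The largest crossing set has exactly κ elements (Theorem 3.4).
3. An arbitrary feasible linear system defines a Φ-polyhedron if and only if every nonempty face obtained by making at most κ inequalities tight is parallel to a subspace spanned by roots. This is false with κ − 1 (Theorem 5.1).

In type A, the first result is Fujishige's theorem, including its integrality statement. For signed sets, integer data give a half-integer-valued f\*. The third result yields a Helly-type theorem. For example, if finitely many integral base polyhedra have a common point and every two of them intersect in a base polyhedron, then their whole intersection is an integral base polyhedron (Theorem 6.2).

Frank and Tardos [4] developed Fujishige's theorem as the bi-truncation; their algorithm was corrected in [10]. The closest later work is that of Frank, Király, Pap and Pritchard [3]. They characterized generalized polymatroids by total dual laminarity and recognized them in polynomial time, using a test on pairs of constraints in the full-dimensional case. The type A case of our third result is thus close to their work. The advance is the passage to all types, where pairs in general do not suffice, together with the exact values of κ. Fujishige and Patkar [6] studied the Dilworth truncation of bisubmodular functions. Fully submodular functions on root systems are due to Ardila, Castillo, Eur and Postnikov [1], and Iwamasa [8] has recently developed discrete convex analysis for the classical types. The uncrossing step in Section 4 follows Edmonds and Giles [2].

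## 2. Definitions and Preliminaries

Let Φ be a finite root system, not necessarily crystallographic, spanning a Euclidean space V of dimension d. We use the standard facts and coordinates in [7].

A *root subspace* is a subspace spanned by roots, and a *root plane* is a root subspace of dimension two. A *flat* is the orthogonal complement of a root subspace. The smallest flat containing T ⊆ V is

$$\operatorname{cl}(T)=\{y\in V\mid \langle y,\alpha\rangle=0\text{ for every root }\alpha\text{ orthogonal to }T\}.\tag{2.1}$$

The reflecting hyperplanes divide V into closed simplicial cones, the *chambers*. The chambers and their faces form the Coxeter fan. Fix a nonzero vector on each ray of this fan. We call these vectors *weights* and denote their set by Ω.

Any set of weights in one chamber spans a flat. A nonzero vector spans a flat if and only if it is a positive multiple of a weight. Each y ∈ V has a unique expansion

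$$y=\sum_{\omega\in\Omega}c_\omega(y)\,\omega,\qquad c_\omega(y)\ge0,\tag{2.2}$$

whose support lies in one chamber.

For 𝓕 ⊆ Ω and f: 𝓕 → ℝ, put

$$B(f)=\{x\in V\mid\langle a,x\rangle\le f(a)\ (a\in\mathcal F)\}.\tag{2.3}$$

Define f̂(y) = Σ c_ω(y) f(ω) if the support of (2.2) lies in 𝓕, and f̂(y) = +∞ otherwise. If f̂ is convex, we call f *Φ-submodular* and B(f) a *Φ-polyhedron*. In that case f̂ is closed and sublinear, so it is the support function of B(f).

A set T ⊆ Ω is a *crossing set* if its span is not a flat while the span of every proper subset is a flat. A crossing set is linearly independent and is not contained in a chamber. A set of weights is *cross-free* if it contains no crossing set, that is, if all its subsets span flats.

We say that f *uncrosses* T ⊆ 𝓕 if

$$\sum_{a\in T}f(a)\ \ge\ \hat f\Big(\sum_{a\in T}a\Big).\tag{2.4}$$

This includes a closure condition, because the right side must be finite. The inequality has the form used in Batyrev's convexity criterion (see [1, Lemma 2.14]). We call f *crossing Φ-submodular* if it uncrosses every crossing set contained in 𝓕.

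In type A we have V = {x ∈ ℝ^E | x(E) = 0}, and a translation reduces (1.1) to the case f(E) = 0. The translation can be chosen integral if f(E) is an integer. The weights are the projections to V of the characteristic vectors χ_X with ∅ ≠ X ≠ E. Modulo the all-one vector **1**, a flat consists of the vectors constant on the blocks of a partition of E. Hence two weights form a crossing set exactly when the sets X, Y cross, and (2.4) then reads

$$X\cap Y,\ X\cup Y\in\mathcal F,\qquad f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y).$$

The function f̂ is the Lovász extension [9], and the Φ-polyhedra are the base polyhedra, in V, of submodular functions on distributive lattices.

We shall need the following result. It is [1, Proposition 2.6], applied to the vectors of Φ and stated in terms of support functions.

**Theorem 2.1:** A nonempty polyhedron P ⊆ V is a Φ-polyhedron if and only if the affine hull of each nonempty face is a translate of a root subspace. In that case P = B(f\*), where f\* is the restriction of the support function of P to the weights at which it is finite, and f\* is Φ-submodular.

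We say that such a face is *parallel to a root subspace*. If P is given by linear inequalities and G is a nonempty face, then the normals of the inequalities tight on all of G span the space of linear forms constant on G. Thus G is parallel to a root subspace exactly when these normals span a flat.

## 3. The Sizes of Crossing Sets

In this section Φ is irreducible and d ≥ 3. Consider the following property of Φ.

> **L(k):** If S ⊆ V is finite and cl(T) ⊆ span S for every T ⊆ S with |T| ≤ k, then span S is a flat.

The vectors of S need not be weights, and the sets T need not span flats. This generality will be used in Section 5.

**Lemma 3.1:** The system A_d has property L(2), and B_d has property L(3).

(Proof) Let S satisfy the hypothesis and put U = span S. Choose u ∈ U outside every reflecting hyperplane that does not contain U. Then cl(U) = cl({u}), so it suffices to prove cl({u}) ⊆ U. Products and polynomials of vectors are taken coordinatewise.

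Consider A_d, with roots e_i − e_j. Let a, b ∈ S. If a_i = a_j and b_i = b_j, then (ab)_i = (ab)_j. Therefore

$$ab\in\operatorname{cl}(\{a,b\})+\mathbb R\mathbf 1\subseteq U+\mathbb R\mathbf 1 .$$

By bilinearity, U + ℝ**1** is closed under products, so it contains p(u) for every polynomial p. A vector y ∈ cl({u}) has y_i = y_j whenever u_i = u_j, so it equals some p(u) by interpolation. Hence y ∈ (U + ℝ**1**) ∩ V = U.

Consider B_d, with roots ±e_i and ±e_i ± e_j. A root orthogonal to a, b, c ∈ S is also orthogonal to abc. Therefore

$$abc\in\operatorname{cl}(\{a,b,c\})\subseteq U.\tag{3.1}$$

By trilinearity, U is closed under triple products, so it contains p(u) for every odd polynomial p. A vector y ∈ cl({u}) has y_i = 0 whenever u_i = 0, and y_i = εy_j whenever u_i = εu_j with ε = ±1. By interpolation, y = p(u) for an odd polynomial p. Q.E.D.

For the other types we borrow a word from matroid theory. An *m-spike* consists of a nonzero vector z, not parallel to a root, and m root planes containing z whose sum has dimension m + 1.

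**Lemma 3.2:**

(i) Property L(d − 1) always holds. If there is no (d − 1)-spike, then L(d − 2) holds.

(ii) If there is a (d − 1)-spike, then there is a crossing set of size d − 1.

(iii) If d ≥ 4 and there is a (d − 2)-spike but no (d − 1)-spike, then there is a crossing set of size d − 2.

(Proof) (i) Suppose that S violates L(k). Let S_0 ⊆ S be a basis of U = span S. Since V is a flat, |S_0| ≤ d − 1. Also |S_0| > k, since otherwise U = cl(S_0). This proves L(d − 1).

If k = d − 2, then U = z^⊥ for some z not parallel to a root. For a ∈ S_0, the flat cl(S_0 − {a}) lies between span(S_0 − {a}) and U and differs from U. It therefore equals span(S_0 − {a}). Its orthogonal complement Π_a is a root plane containing z. The spaces span(S_0 − {a}) have intersection {0}, so the planes Π_a have sum V. They form a (d − 1)-spike.

(ii), (iii) Let z, Π_1, …, Π_m be the given spike. In case (ii), put Z = ℝz and W_i = Π_i. In case (iii), take a root β outside Π_1 + … + Π_m, and put

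$$Z=\operatorname{span}\{z,\beta\},\qquad W_i=\Pi_i+\mathbb R\beta .$$

In case (iii) the plane Z is not a root plane, since adjoining it would give a (d − 1)-spike.

In both cases, then, Z is not a root subspace, each W_i is a root subspace, and V/Z is the direct sum of the lines W_i/Z. Choose a basis a_1, …, a_m of Z^⊥ with a_i orthogonal to W_j for j ≠ i. Its span is not a flat. For every proper subset J of {1, …, m}, however,

$$\{a_i\mid i\in J\}^\perp=\sum_{j\notin J}W_j$$

is a root subspace. Since m ≥ 2, each a_i spans a flat and can be scaled to a weight. These weights form a crossing set. Q.E.D.

**Lemma 3.3:** The systems B_3, D_d, E_8, F_4, H_3 and H_4 have a (d − 1)-spike. The systems E_6 and E_7 have a (d − 2)-spike but no (d − 1)-spike.

(Proof) Let τ = (1 + √5)/2. We use the following coordinates.

- The roots of D_d are ±e_i ± e_j.
- The system E_8 consists of D_8 and vectors with all coordinates ±1/2.
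- The system F_4 consists of B_4 and (±1, ±1, ±1, ±1)/2.
- The roots of H_3 are ±e_i and the cyclic permutations of (±τ, ±1, ±τ⁻¹)/2.
- The roots of H_4 are ±e_i, (±1, ±1, ±1, ±1)/2 and the even permutations of (±τ, ±1, ±τ⁻¹, 0)/2.

In the table below, [v, w] is the plane spanned by the root directions v and w.

| Φ | z | planes |
|---|---|---|
| D_d, E_8 | e_1 | [e_1 + e_j, e_1 − e_j], 2 ≤ j ≤ d |
| B_3 | (1,1,1) | [e_1 + e_2, e_3], [e_1 + e_3, e_2] |
| F_4 | (1,1,1,0) | [e_1 + e_2, e_3], [e_1 + e_3, e_2], [(1,1,1,1), e_4] |
| H_3 | (τ,1,0) | [e_1, e_2], [(τ,1,τ⁻¹), e_3] |
| H_4 | (1,1,0,0) | [e_1, e_2], [(1,1,1,1), (1,1,−1,−1)], [(1,1,1,−1), (1,1,−1,1)] |

In each row the planes contain z and span V. No root has the same number of nonzero coordinates as z. Hence each row is a (d − 1)-spike.

Now let Φ = E_d with d = 6 or 7, the roots having squared length 2. It contains D_{d−1}. The first row of the table gives d − 2 root planes through z = 2e_1 whose sum has dimension d − 1. The vector z belongs to the root lattice and has squared length 4. Parallel lattice vectors have a rational ratio, so z is not parallel to a root. This is a (d − 2)-spike.

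Suppose that z, Π_1, …, Π_{d−1} is a (d − 1)-spike in E_d, and scale z to have squared length 4. For i ≠ j, the roots in Π_i + Π_j form a simply laced system of rank three.

This system is irreducible. Otherwise it is the union of {±γ} and a system Ψ of rank two. Its root planes are then span Ψ and the planes [γ, α] with α ∈ Ψ, and any two of them meet in a line spanned by a root. This contradicts Π_i ∩ Π_j = ℝz.

The system is therefore A_3. In the model {x ∈ ℝ⁴ | x_1 + … + x_4 = 0}, its root planes are the four planes x_k = 0 and the three planes x_1 + x_k = 0 (k = 2, 3, 4). A plane of the first kind meets every other root plane in a line spanned by a root. So Π_i and Π_j are of the second kind, and after a permutation of coordinates

$$z=(1,-1,-1,1)=(e_1-e_2)+(e_4-e_3)=(e_1-e_3)+(e_4-e_2).$$

Consequently each Π_j is spanned by two orthogonal roots with sum z. Write them as u_0 ± u_j, where u_0 = z/2 and u_j is a unit vector orthogonal to u_0.

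For distinct i, j ≥ 1, the root u_0 + u_i differs from both u_0 ± u_j, because Π_i ≠ Π_j. Distinct roots have inner product at most 1. Hence 1 ± ⟨u_i, u_j⟩ ≤ 1, and u_0, …, u_{d−1} is an orthonormal basis.

The vectors 2u_0, u_0 + u_1, …, u_0 + u_{d−1} thus generate a sublattice of the root lattice with Gram determinant 4. The root lattices of E_6 and E_7 have Gram determinants 3 and 2. If q is the index of the sublattice, then 4 = 3q² or 4 = 2q², which is impossible. Q.E.D.

These lemmas combine to give the following theorem.

**Theorem 3.4:** Let Φ be irreducible of rank at least three. Then Φ has property L(κ), and the largest crossing set has exactly κ elements.

(Proof) Property L(κ) follows from Lemma 3.1 for A_d and for B_d with d ≥ 4. In the other cases it follows from Lemmas 3.2(i) and 3.3. A crossing set with more than κ elements would violate L(κ).

It remains to exhibit a crossing set of size κ. For A_d take two crossing subsets of E. For B_d with d ≥ 4, take the weights on the rays of

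$$a=(1,1,1,1),\quad b=(1,1,-1,-1),\quad c=(1,-1,1,-1),\tag{3.2}$$

padded with zeros. Any two of these span a flat. The vector abc lies in cl({a, b, c}), as in (3.1), but it is nonzero and orthogonal to a, b and c. So the three do not span a flat. In the other cases apply Lemmas 3.2(ii), (iii) and 3.3. Q.E.D.

In particular, in type A only pairs cross, and crossing Φ-submodularity is exactly the hypothesis of [5].

## 4. From Crossing Φ-Submodular Functions to Φ-Submodular Functions

Let Φ be any finite root system. Suppose that f: 𝓕 → ℝ is crossing Φ-submodular and that B(f) ≠ ∅. Let h be the support function of B(f). By linear programming duality, h is finite exactly on cone 𝓕, where

$$h(y)=\min\Big\{\sum_{a\in\mathcal F}t_af(a)\ \Big|\ t\ge0,\ \sum_{a\in\mathcal F}t_aa=y\Big\}.\tag{4.1}$$

Put 𝓓 = Ω ∩ cone 𝓕, and let f\* be the restriction of h to 𝓓.

**Lemma 4.1:** For every y ∈ cone 𝓕, problem (4.1) has an optimal solution whose support N is linearly independent and has the following property: every subset of N that f uncrosses lies in a chamber. In particular, N is cross-free.

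(Proof) The norm φ(v) = Σ_{α∈Φ} |⟨α, v⟩| is linear on each chamber. If no root takes both signs on a finite set T, then T lies in every chamber containing its sum. Thus, when T is not contained in a chamber, its sum s satisfies

$$\sum_{a\in T}\varphi(a)>\varphi(s)=\sum_\omega c_\omega(s)\varphi(\omega).\tag{4.2}$$

Among the optimal solutions of (4.1), consider those minimizing Σ t_a φ(a). They form a nonempty face of the feasible region, which is a pointed polyhedron. Take a vertex t of this face. Its support N is linearly independent.

Suppose that f uncrosses a set T ⊆ N that lies in no chamber, and let s be its sum. For small ε > 0, subtract ε from t_a for a ∈ T, and add εc_ω(s) to each t_ω. By (2.4), the new solution is supported in 𝓕 and is still optimal. By (4.2), it has a smaller value of Σ t_a φ(a), a contradiction. Q.E.D.

For integrality, suppose that the weights of every chamber form a basis of one lattice Λ. This holds when Φ is crystallographic and Ω consists of the conjugates of the fundamental weights. Call a linearly independent cross-free set T ⊆ Ω *imprimitive* if it is inclusionwise minimal with ℤT ≠ Λ ∩ span T. An imprimitive set lies in no chamber.

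**Theorem 4.2:** Let Φ be a finite root system, and let f be crossing Φ-submodular with B(f) ≠ ∅.

(i) The function f\* is Φ-submodular on 𝓓, and B(f) = B(f\*). Each value of f\* is attained in (4.1) with a linearly independent cross-free support.

(ii) Suppose that the lattice Λ exists, that f is integer-valued, and that f also uncrosses every imprimitive set contained in 𝓕. Then f\* is integer-valued.

(Proof) (i) Let G be a nonempty face of B(f), and let S be the set of members of 𝓕 tight on all of G. For y ∈ cone S, every point of G maximizes ⟨y, ·⟩ over B(f). By complementary slackness, the set N of Lemma 4.1 is contained in S. So y belongs to the flat span N, and span N ⊆ span S.

Thus cone S is covered by flats contained in span S. There are finitely many flats, and cone S has nonempty interior in span S. One of these flats must therefore equal span S. Theorem 2.1 now gives the first assertion, and Lemma 4.1 gives the second.

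(ii) For y ∈ 𝓓, the set N contains no imprimitive set, so ℤN = Λ ∩ span N. Since y ∈ Λ and N is linearly independent, the coefficients t_a are integers. Q.E.D.

The next theorem shows that the hypothesis cannot be pruned. It also shows that the hypothesis is weaker than Φ-submodularity even for functions defined on all weights.

**Theorem 4.3:**

(i) For each crossing set T there is a function f that uncrosses every crossing subset of its domain other than T, such that B(f) is nonempty and is not a Φ-polyhedron.

(ii) If Φ is irreducible of rank at least two, some crossing Φ-submodular function f: Ω → ℝ is not Φ-submodular.

(Proof) (i) Take 𝓕 = T and f = 0. No proper subset of T is a crossing set. The cone B(f) has the face T^⊥, which is not a root subspace.

(ii) By [1, Theorems 5.2, 7.1 and 7.2], the cone of Φ-submodular functions on Ω is defined by the convexity inequalities across the walls of the chambers. Each of these inequalities defines a facet, and walls defining the same facet have the same type, that is, correspond to the same node of the Coxeter diagram.

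Choose a leaf i of the diagram, with neighbour j. Choose g in the relative interior of a facet of type i. Each chamber has one wall of type i. So a maximal domain of linearity of ĝ is a chamber, or two chambers sharing a wall of type i.

In the latter case, let ω and ω′ be the two weights off the common wall. For the fundamental weight λ_i and the simple reflection s_i, the sum λ_i + s_iλ_i is a positive multiple of λ_j. Hence span{ω, ω′} = span{ω, ω″} for a weight ω″ of the wall. In either case, every set of weights in a domain of linearity spans a flat.

No crossing set therefore lies in a domain of linearity, and so all the inequalities (2.4) for crossing sets are strict at g. A small perturbation of g out of the cone preserves them. Q.E.D.

## 5. Polyhedra Determined by Arbitrary Systems of Inequalities

We now drop all assumptions on the family and on the function. Let

$$P=\{x\in V\mid\langle a_i,x\rangle\le b_i\ (i\in I)\}\ne\emptyset,\tag{5.1}$$

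where I is finite and the a_i are arbitrary vectors. For J ⊆ I, let P_J be the set of points of P at which the inequalities indexed by J are tight.

**Theorem 5.1:** Let Φ be irreducible of rank at least three. The following are equivalent.

(a) P is a Φ-polyhedron.

(b) Every nonempty P_J with |J| ≤ κ is parallel to a root subspace.

(c) For every J with |J| ≤ κ, some Φ-polyhedron contains P and satisfies the inequalities indexed by J.

(d) For every J with |J| ≤ κ and P_J ≠ ∅, all forms in cl({a_i | i ∈ J}) are constant on P_J.

If κ is replaced by κ − 1, none of (b), (c), (d) implies (a).

(Proof) By Theorem 2.1, (a) implies (b). It implies (c) by taking P itself.

Under (b), the forms constant on P_J make up a flat containing each a_i (i ∈ J). This gives (d).

Under (c), let Q be the Φ-polyhedron provided for J. The inequalities indexed by J are valid for Q, so making them tight gives a face of Q containing P_J. The forms constant on this face make up a flat containing each a_i (i ∈ J). Again (d) follows.

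Assume (d), and let G be a nonempty face of P. Let K index the inequalities tight on all of G, and put S = {a_i | i ∈ K}. For J ⊆ K with |J| ≤ κ we have G ⊆ P_J. The forms in cl({a_i | i ∈ J}) are therefore constant on G, and so belong to span S. By property L(κ) of Theorem 3.4, span S is a flat. Theorem 2.1 gives (a).

Finally, take a crossing set T of size κ and the system ⟨a, x⟩ ≤ 0 (a ∈ T). Since T is linearly independent, the faces of the cone defined by any T′ ⊆ T have the linear hulls (T″)^⊥ with T″ ⊆ T′. These are root subspaces except when T″ = T. Hence (b), (c) and (d) hold with κ − 1, while (a) fails. Q.E.D.

**Theorem 5.2:** Let Φ be irreducible of rank at least three, and let Q_1, …, Q_m be Φ-polyhedra with a common point. If the intersection of every κ or fewer of them is a Φ-polyhedron, then so is Q_1 ∩ … ∩ Q_m. The number κ cannot be lowered.

(Proof) Describe the intersection by the union of systems describing the Q_k. Any κ inequalities come from at most κ of these systems, so (c) holds. For sharpness, use the half-spaces at the end of the preceding proof. Q.E.D.

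## 6. Relationship with Submodular Functions on Sets and on Signed Sets

We begin with a lattice property of cross-free families, which is well known from their tree representation [2].

**Lemma 6.1:** Let 𝓖 be a family of subsets of a finite set C, no two of which cross in C. The integer span of χ_C and the χ_X (X ∈ 𝓖) consists of all integer vectors on C that are constant on the atoms of 𝓖.

(Proof) For X, Y ∈ 𝓖, the product χ_Xχ_Y is one of 0, χ_X, χ_Y and χ_X + χ_Y − χ_C. The integer span is therefore a ring. It contains the characteristic vector of each atom, which is a product of factors χ_X and χ_C − χ_X. The other inclusion is clear. Q.E.D.

Hence type A has no imprimitive sets, and Theorem 4.2 contains both assertions of Fujishige's theorem.

For sets, Theorems 5.1 and 5.2 take the following form. Part (i) is the kind of pairwise test used in [3], here without an assumption on the dimension.

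**Theorem 6.2:** Let |E| ≥ 4.

(i) Let f be any real function on any family 𝓕 ⊆ 2^E with E ∈ 𝓕. Suppose that (1.1) is nonempty, and put h(X) = sup{x(X) | x ∈ B(f)}. Then B(f) is a base polyhedron if and only if

$$f(X)+f(Y)\ge h(X\cap Y)+h(X\cup Y)\tag{6.1}$$

for all crossing X, Y ∈ 𝓕.

(ii) Suppose that base polyhedra Q_1, …, Q_m in ℝ^E have a common point and that every two of them intersect in a base polyhedron. Then their intersection is a base polyhedron. It is integral if every Q_k is integral.

(Proof) (i) If B(f) is a base polyhedron, then h is submodular and h ≤ f on 𝓕, so (6.1) holds.

Conversely, let X, Y ∈ 𝓕 cross. On the face where both are tight, (6.1) forces x(X ∩ Y) = h(X ∩ Y). Modulo **1**, the flat cl({χ_X, χ_Y}) is spanned by χ_X, χ_Y and χ_{X∩Y}. So (d) of Theorem 5.1 holds for this pair. Single sets and noncrossing pairs span flats, so (d) holds for them as well.

(ii) The first assertion is Theorem 5.2. For the second, let x be a relative interior point of a face G of the intersection.

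For each k, the forms constant on the smallest face of Q_k containing x are the vectors constant on the blocks of a partition π_k. Call this space U_k. Since Q_k is integral, x(X) is an integer for every X ∈ π_k.

Since Q_k ∩ Q_l is a base polyhedron, U_k + U_l is also the space of a partition. It thus contains χ_{X∩Y} for all X ∈ π_k and Y ∈ π_l. The incidence matrix of two partitions is totally unimodular, so χ_{X∩Y} is an integer combination of the characteristic vectors of their blocks.

The integer span of the blocks of all the π_k is therefore a ring. Hence x(A) is an integer for every block A of their common refinement. The affine hull of G is defined by fixing these sums, so it contains an integer point. Applying this to the minimal faces proves integrality. Q.E.D.

We turn to signed sets. In type B_d take Ω = {0, ±1}^d − {0} and Λ = ℤ^d. The Φ-submodular functions are then the bisubmodular functions (see [1, Section 5.2]). Put

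$$a\sqcup b=\operatorname{sgn}(a+b),\qquad a\sqcap b=a+b-(a\sqcup b).$$

The *patterns* of a list of vectors a, b, … are the nonzero columns (a_i, b_i, …), taken up to sign.

**Theorem 6.3:** Let 0 ∈ 𝓕 ⊆ {0, ±1}^d, and let f: 𝓕 → ℝ satisfy f(0) = 0 and B(f) ≠ ∅. Assume the following two conditions.

(i) If a, b ∈ 𝓕 have at least three patterns, then a ⊔ b and a ⊓ b belong to 𝓕 and

$$f(a)+f(b)\ge f(a\sqcup b)+f(a\sqcap b).\tag{6.2}$$

(ii) If a, b, c ∈ 𝓕 have the same support and have all four patterns (1, ±1, ±1), then sgn(a + b + c) and a ⊓ b ⊓ c belong to 𝓕 and

$$f(a)+f(b)+f(c)\ge f(\operatorname{sgn}(a+b+c))+2f(a\sqcap b\sqcap c).\tag{6.3}$$

Then f\* is bisubmodular and B(f) = B(f\*). If f is integer-valued, then 2f\* is integer-valued. If, moreover, the conclusion of (i) holds for all a, b ∈ 𝓕 with equal supports and a ≠ ±b, then f\* is integer-valued.

(Proof) By (2.1), the dimension of cl(T) is the number of patterns of T. So T spans a flat exactly when its patterns are linearly independent. It follows that the crossing pairs are those in (i), and that the triples in (ii) are crossing sets. For these sets, (2.4) becomes (6.2) and (6.3).

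Let N ⊆ Ω contain no such pair or triple. Any two members of N then have disjoint supports, equal supports, or strictly nested supports. In the last case they agree up to a common sign on the smaller support. The distinct maximal supports are thus disjoint, and we may treat each of them separately.

Let C be a maximal support. Change the signs of coordinates so that χ_C ∈ N. A member supported on a proper subset of C has the form ±χ_D, and these sets D form a laminar family. A member with support C has the form χ_C − 2χ_A. Each D is contained in A or disjoint from A. No two of the sets A cross in C, since their members would form, with χ_C, a triple as in (ii).

Lemma 6.1 therefore applies to the sets D and A together. It shows that span N is a flat and that

$$2(\mathbb Z^d\cap\operatorname{span}N)\subseteq\mathbb ZN.\tag{6.4}$$

The factor 2 can be omitted if members of N with equal supports are equal or opposite.

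So there are no other crossing sets, and Theorem 4.2(i) applies. By (6.4), the coefficients in Lemma 4.1 are half-integers for every y ∈ 𝓓, which gives the statement about 2f\*.

Two vectors a ≠ ±b with equal supports form an imprimitive set, since (a + b)/2 is integral. By the remark after (6.4), there are no other imprimitive sets. The last assertion now follows from Theorem 4.2(ii). Q.E.D.

The last assertion is in the spirit of the Dilworth truncation of [6], and we claim no priority for it. Under (i) and (ii) alone, half-integrality is best possible: the data f(1, 1) = 1 and f(1, −1) = 0 give f\*(1, 0) = 1/2. The triple (3.2), with f = 0, shows that (ii) cannot be omitted when d ≥ 4.
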